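# The Smallest Sparse Eigenvalue of a Sub-Gaussian Design: An Exact and Universal Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for high-dimensional regression often require every set of $k$ columns of an $n\times p$ design to be well conditioned. We study the smallest singular value over all such sets when $k$, $n$ and $p$ grow proportionally. In their work on heritability estimation, Song, Lin and Sur conjectured that for sub-Gaussian designs it has order $\sqrt n$ whenever $k/n$ stays below one. We prove the conjecture and determine the exact limit, for which only bounds were available even in the Gaussian case. The limit is given by a variational formula and does not depend on the laws of the entries. It follows from an exact replacement for Gordon's inequality that needs no convexity, together with a universality theorem for arbitrary constraint sets. As an application, we find the limiting proportion of phenotypic variance explained by the best subset of $k$ variants.

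## 1 Introduction

Genome-wide association studies typically record more variants than individuals, so the genotype matrix $X$ has a large null space. Much of regression theory rests on that null space staying away from sparse vectors. This is measured by $\kappa_-(X,k)$, the smallest singular value among all submatrices with $k$ columns. Its normalized square is called the smallest sparse eigenvalue, and it determines the lower restricted isometry constant of Candès and Tao (2005).

When $p$ is proportional to $n$, the Lasso selects a number of variants proportional to $n$. Exact asymptotic theory therefore needs $\kappa_-(X,\gamma n)\gtrsim\sqrt n$ for every $\gamma<1$. This is known for Gaussian designs (see Celentano et al., 2023). Song et al. (2024) need it for discrete genotypes in the analysis of their heritability estimator HEDE. They impose it as Assumption 2(1) and conjecture that it follows from sub-Gaussianity.

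Rigorous work on $\kappa_-$ falls largely into two classes: union bounds and Gaussian comparison inequalities.

Union bounds over supports give explicit estimates for Gaussian designs (Candès and Tao, 2005; Blanchard et al., 2011), and Bah and Tanner (2010) improved them by grouping overlapping supports. For discrete designs, the direct union bound fails. A fixed submatrix of a random sign matrix is singular with probability at least $2^{-n}$, and the number of supports can far exceed $2^n$. Ferber et al. (2023) nevertheless determined when all such submatrices have full rank.

Gordon's (1988) comparison inequality bounds $\min_{v\in T}\|Xv\|$ from below for any set $T$ of unit vectors. Oymak and Tropp (2018) extended this bound to non-Gaussian designs. It is sharp for convex problems (Thrampoulidis et al., 2015). For sparse vectors, however, it becomes trivial once $p/n$ is large. Stojnic (2013) obtained refined Gaussian bounds, and Sakata and Kabashima (2015) studied the problem by the replica method. To our knowledge, even the existence of a limit for $\kappa_-/\sqrt n$ had not been proved.

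We identify this limit for all sub-Gaussian designs with independent entries, and we show that it is positive. Our main tool is a formula for $\min_{v\in T}\|Xv\|$ that is asymptotically exact for every family of sets closed under Cartesian products. The formula is of Parisi type, and Gordon's bound corresponds to one limiting choice of its variational parameter. It also gives the residual sum of squares of best subset selection.

Section 2 sets up the problem and Section 3 constructs the formula. Section 4 states the main results, Section 5 applies them to explained variance, and Section 6 discusses their scope. The proofs are in the appendices.

## 2 Problem Setup

We consider a sequence of random designs $X\in\mathbb R^{n\times p}$ and sparsity levels $k\le p$ with
$$p/n\to\delta\in(0,\infty),\qquad k/n\to\gamma\in(0,1),\qquad \rho:=\gamma/\delta\in(0,1].\tag{1}$$
Vector norms are Euclidean, and $\|v\|_0$ counts nonzero entries. Our parameter of interest is
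$$\kappa_-(X,k)=\min\{\|Xv\|:\ \|v\|=1,\ \|v\|_0\le k\}.$$
More generally, for a nonempty compact set $T$ we write $F(X,T)=\min_{v\in T}\|Xv\|^2$.

## 3 The Variational Formula

Gordon's bound describes a set through the mean of its support function at a Gaussian vector. Our formula reveals that vector in stages and takes an exponential average at each stage. A single concave function determines both the variances and the exponents.

### 3.1 Profiles

A *profile* is a piecewise linear, concave, strictly decreasing function $D:[0,1]\to[1,\infty)$ with $D(1)=1$. Let $0=q_0<\dots<q_K=1$ be its knots and $-m_l$ its slope on $(q_{l-1},q_l)$, so that $0<m_1<\dots<m_K$. Put
$$r(q)=\frac1\delta\int_0^q\frac{ds}{D(s)^2},\qquad A(D)=1+\int_0^1\frac{D(q)-1}{D(q)^2}\,dq .$$
For $h:\mathbb R^N\to\mathbb R$, set $h_K=h$ and
$$h_{l-1}(x)=\frac1{m_l}\log\mathbb E\exp\{m_lh_l(x+Z_l)\},\qquad Z_l\sim\mathcal N\big(0,[r(q_l)-r(q_{l-1})]I_N\big).\tag{2}$$
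We define $\mathcal P_D[h]=h_0(0)$, allowing the value $+\infty$.

### 3.2 Product-Closed Sets

Fix an integer $d\ge1$. Let $T_p$ be a nonempty compact subset of the sphere of radius $\sqrt p$ in $\mathbb R^{dp}$, defined for all large multiples $p$ of a fixed integer. We call the family *product-closed* if $T_p\times T_{p'}\subset T_{p+p'}$. With $H_p(z)=\max_{u\in T_p}u^\top z$, define
$$\Psi(D)=\lim_{p\to\infty}\frac1p\mathcal P_D[H_p],\qquad V(D)=A(D)-2\delta\,\Psi(D).\tag{3}$$
The limit exists by superadditivity, and it is finite by Lemma A.1.

### 3.3 Sparse Vectors

The sets $\{u\in\mathbb R^p:\|u\|^2=p,\ \|u\|_0\le\rho p\}$ are product-closed. For these sets and their translated versions, two Lagrange multipliers reduce $\Psi$ to the scalar recursion started from
$$f_{c,\lambda,t}(x)=\max\Big\{cx-\frac{\lambda c^2}2,\ \frac{x^2}{2\lambda}-t\Big\}.\tag{4}$$
In particular, $f_{0,\lambda,t}(x)=(x^2/(2\lambda)-t)_+$.

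## 4 Theoretical Properties

We use the design assumption of Song et al. (2024).

**Assumption 1.** The entries of $X$ are independent, with mean $0$, variance $1$ and uniformly bounded sub-Gaussian norms. Their laws may differ.

**Theorem 4.1.** *Under (1) and Assumption 1, $\kappa_-(X,k)/\sqrt n\to\kappa(\delta,\gamma)$ in probability, where*
$$\kappa(\delta,\gamma)^2=\sup_{D,\ \lambda>0,\ t\in\mathbb R}\Big\{A(D)-2\delta\,\mathcal P_D[f_{0,\lambda,t}]-\delta\lambda-2\gamma t\Big\}.\tag{5}$$
*With $\mathsf H(\rho)=-\rho\log\rho-(1-\rho)\log(1-\rho)$, the limit satisfies*
$$\kappa(\delta,\gamma)\ge\exp\Big\{-\frac{1+\delta\mathsf H(\rho)}{1-\gamma}\Big\}>0.\tag{6}$$

Every choice of $(D,\lambda,t)$ thus gives a lower bound, and the supremum of these bounds is exact. The theorem is proved in Appendix C. It rests on the following general result.

**Theorem 4.2.** *Let $(T_p)$ be product-closed, let $X\in\mathbb R^{n\times dp}$ satisfy Assumption 1, and let $p/n\to\delta$. Then*
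$$\frac1nF\big(X,T_p/\sqrt p\big)\overset P\to\sup_DV(D).$$
*Restricting to profiles with at most $K\ge2$ pieces lowers the supremum by at most $C(\delta,d)K^{-1/3}\log K$.*

To compare with Gordon's bound, let $w=\lim\mathbb EH_p(Z)/p$ for standard Gaussian $Z$. Take $D$ nearly equal to a constant $c>1$, falling steeply to $1$ near $q=1$. Gaussian concentration gives the limiting lower bound $2(1-w\sqrt\delta)/c-1/c^2$ for $V(D)$. Its supremum over $c$ is Gordon's value $(1-w\sqrt\delta)_+^2$.

As another example, $T_p=\{\pm1\}^p$ gives $\Psi(D)=\mathcal P_D[\,|\cdot|\,]$. Theorem 4.2 then determines the limiting Euclidean discrepancy of a random matrix.

Theorem 4.2 is proved in Appendix B. We follow the architecture of the proof of the Parisi formula: Guerra's (2003) interpolation, the cavity scheme of Aizenman et al. (2003), and ultrametricity (Panchenko, 2013). Interpolating in a Poisson number of constraints comes from Franz and Leone (2003). Product-closed constraints appear in Panchenko (2018), and Mourrat (2021) uses ultrametricity to bound a non-convex model. Stojnic (2023) gives hierarchical formulas for related quadratic models within a stationarity framework that we do not use.

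The existing Parisi formulas concern Gaussian energies, and $\|Xv\|^2$ is not Gaussian. Our key observation is that, once ultrametricity holds, one row of a least squares problem contributes a *concave* functional of the overlap distribution. This supplies the sign that the interpolation requires; see (13).

The passage from Gaussian to general designs needs no structure on the constraint set.

**Theorem 4.3.** *Let $X\in\mathbb R^{n\times p}$ satisfy Assumption 1 with $p/n\to\delta$, and let $G$ be a standard Gaussian matrix of the same size. There are $c>0$ and $\eta_n\to0$ such that, for every nonempty compact subset $T$ of the unit ball and every $t>0$,*
$$\mathbb P\big(|F(X,T)-\mathbb EF(G,T)|>(t+\eta_n)n\big)\le2e^{-cn\min(t,t^2)} .$$

The proof, in Appendix D, uses the dissection of $T$ and the Lindeberg exchange of Oymak and Tropp (2018). They compare the resulting hybrid matrix with Gordon's bound. We compare it with $G$ itself, so nothing is lost for non-convex sets.

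Since $T$ is arbitrary, we can also treat correlated variants.

**Corollary 4.4.** *Let $X=Z\Sigma^{1/2}$, where $Z$ satisfies Assumption 1, $p/n\to\delta$, and $\Sigma$ is deterministic with eigenvalues bounded away from zero. For every $\gamma\in(0,1)$ there is $c>0$ such that, for large $n$,*
$$\mathbb P\big(\kappa_-(X,\min\{p,\lfloor\gamma n\rfloor\})\le c\sqrt n\big)\le2e^{-cn}.$$

The case $\Sigma=I$ is the conjecture of Song et al. (2024). Their Assumption 2(1) is therefore redundant.

## 5 Application to Explained Variance

Consider $y=X\beta+\epsilon$. The noise is independent of $X$ and has independent, uniformly sub-Gaussian entries with mean $0$ and variance $\sigma^2>0$. The effects are fixed, and the empirical law of $\sqrt p\,\beta_j$ converges in Wasserstein-2 distance to the law $\pi$ of a variable $B$. Let
$$\mathrm{RSS}_k=\min_{\|b\|_0\le k}\|y-Xb\|^2 .$$
The fraction $1-\mathrm{RSS}_k/\|y\|^2$ is the heritability that the best $k$ variants appear to explain. Fan et al. (2012) showed how spurious correlation inflates such estimates. We find the exact limit when $k$ is proportional to $n$.

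Let $a_0$ be the minimum of $\mathbb E[B^2(1-w(B))]$ over functions $0\le w\le1$ with $\mathbb Ew(B)\le\rho$. This is the limiting squared distance from $\beta$ to the $k$-sparse vectors. For $a>a_0$, put $s^2=a+\sigma^2$ and
$$e(a)=\sup_{D,\ \lambda>0,\ t\in\mathbb R}\Big\{s^2\big(A(D)-2\delta\,\mathbb E\mathcal P_D[f_{B/s,\lambda,t}]-2\gamma t\big)-\delta\lambda a-\sigma^2\Big(1-\frac1{D(0)}\Big)\Big\}.$$

**Theorem 5.1.** *Under (1) and Assumption 1, $\mathrm{RSS}_k/n$ converges in probability to a constant $\mathcal E(\pi)$, which is continuous in $\pi$ for the Wasserstein-2 distance. On the dense class of finitely supported laws with rational weights,*
$$\mathcal E(\pi)=\inf_{a>a_0}e(a).$$

The apparent heritability thus converges to $1-\mathcal E(\pi)/(\sigma^2+\mathbb EB^2)$. The choice $B=0$ gives the amount produced by selection alone.

## 6 Discussion

We have determined the smallest sparse eigenvalue in the proportional regime. To first order, discrete designs with independent entries are exactly as well conditioned on sparse vectors as Gaussian designs.

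Formula (5) is variational. We have not evaluated it numerically or described its optimizers, although the bound in $K$ shows that profiles with boundedly many pieces give any prescribed accuracy.

The method does not cover the largest sparse eigenvalue, because the row functional is then convex. For recent work on maxima, see *Asymptotics of norms of random rectangular matrices* (arXiv:2612.41302). We also exclude $k/n\to1$. For square submatrices of continuous designs the minimum is exponentially small (Shmalo, 2026; Wen et al., 2026).

## A Proof Notations and Conventions

Put $\alpha=1/\delta$. Brackets $\langle\cdot\rangle$ denote averages over independent samples $u^1,u^2,\dots$, called replicas, from a possibly random probability measure. Their overlaps are $R_{ll'}=(u^l)^\top u^{l'}/p$. Chebyshev's association inequality gives
$$\langle|g|^je^{-cg^2}\rangle\le\langle|g|^j\rangle\,\langle e^{-cg^2}\rangle\qquad(c,j\ge0).\tag{7}$$

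### A.1 The recursion

Recursion (2) makes sense for any independent centered Gaussian increments $Z_l$. It is monotone in $h$ and additive over independent blocks of coordinates.

The *$h$-chain* starts at $x_0=0$. Its step from $x_{l-1}$ has the law of $x_{l-1}+Z_l$, reweighted by $\exp\{m_l(h_l(x_l)-h_{l-1}(x_{l-1}))\}$. We write $\mathbb E^h$ for its expectation. Differentiating (2) shows that the derivative of $\mathcal P_D[h]$ in a bounded direction $\dot h$ is $\mathbb E^h\dot h(x_K)$.

**Lemma A.1.**

1. *For Lipschitz $h,\tilde h$, we have $\mathcal P_D[\tilde h]\ge\mathcal P_D[h]+\mathbb E^h(\tilde h-h)(x_K)$.*
2. *If $h$ is $L$-Lipschitz on $\mathbb R^N$, then $\mathbb E^h\|x_K\|\le\sqrt{\alpha N}+\alpha L$.*
3. *Take instead scalar increments of variance $q_l-q_{l-1}$, and $h(x)=-x^2/2$. Then $h_0(0)=-\frac12\int_0^1D^{-1}$. Two $h$-chains that agree through step $j$ and then run independently satisfy $\mathbb E\,x_Kx_K'=\delta r(q_j)$.*

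*Proof.* (1) We have
$$(\tilde h_{l-1}-h_{l-1})(x_{l-1})=m_l^{-1}\log\mathbb E^h\big[e^{m_l(\tilde h_l-h_l)(x_l)}\mid x_{l-1}\big].$$
Apply Jensen's inequality at each step.

(2) Extend (2) to intermediate times $q$. All the resulting functions $h_q$ are $L$-Lipschitz. By Girsanov's theorem, the chain consists of the values at the knots of the diffusion
$$dx=-D'r'\,\nabla h_q(x)\,dq+\sqrt{r'}\,dW.$$
The claim follows from $r(1)\le\alpha$ and $\int(-D')r'=\alpha(1-1/D(0))\le\alpha$.

(3) Gaussian integration gives $h_l(x)=-x^2/(2D(q_l))-\frac12\int_{q_l}^1D^{-1}$. Completing the square shows that $x_l/D(q_l)$ has independent centered increments of variance
$$\frac{q_l-q_{l-1}}{D(q_{l-1})D(q_l)}=\int_{q_{l-1}}^{q_l}D^{-2}.\qquad\square$$

### A.2 Probability cascades

Fix an inverse temperature $\theta\ge2$. For a probability measure $\mu$ on $[0,1]$, put
$$D_\mu(q)=1+\theta\int_q^1\mu([0,s])\,ds,$$
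and let $r_\mu$ be the associated function $r$, extended by zero to negative arguments. Both functions are continuous in $\mu$ for the uniform norm.

Call $\mu$ *simple* if it has finite support containing $0$ and $1$. The profiles with $m_K<\theta$ are exactly the $D_\mu$ with $\mu$ simple.

For simple $\mu$, let $(w_\omega)_{\omega\in\mathbb N^K}$ be the Ruelle probability cascade with parameters $m_l/\theta$. This is a random probability measure on the leaves of a tree of depth $K$. Two leaves whose paths share exactly $j$ edges have overlap $Q=q_j$. Attach independent copies of $Z_l$ to the edges at level $l$, and let $x_\omega$ be the sum along the path to $\omega$.

We use the following known properties (Panchenko, 2013, Sections 2.3, 3.4 and 4.2; Panchenko and Talagrand, 2007).

**Lemma A.2.** *Let $h$ be continuous with $-C(1+\|x\|^2)\le h(x)\le C(1+\|x\|)$.*

1. *The variable $\log\sum_\omega w_\omega e^{\theta h(x_\omega)}$ has mean $\theta h_0(0)$. Its variance is bounded in terms of the cascade parameters alone.*
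2. *Sample two leaves with probabilities proportional to $w_\omega e^{\theta h(x_\omega)}$, and average over all randomness. Their overlap has law $\mu$. Given $Q=q_j$, their paths are $h$-chains that agree through step $j$ and then run independently.*

### A.3 Reduction to cascades

Call a sequence of random measures on spheres *regular with law $\mu$* if its overlap array $(R_{ll'})$ has the same limit in law as the overlap arrays of cascades for simple measures $\mu_j\to\mu$.

For $\chi\in[0,3]^{\mathbb N}$, let $Y_p$ be a centered Gaussian process, independent of everything else, with covariance
$$\mathbb EY_p(u^1)Y_p(u^2)=p^{2/3}\sum_{j\ge1}4^{-j}\chi_j^2R_{12}^j .$$
Adding $Y_p$ to an exponent changes the expected log-partition function by $O(p^{2/3})$. Let $\mathbb E_\chi$ denote the average over independent uniform $\chi_j\in[1,2]$.

**Lemma A.3.** *Consider Gibbs measures proportional to $e^{U_p+Y_p}$ on finite subsets of the spheres of radius $\sqrt p$, where $U_p$ is random. Suppose their log-partition functions have variance $O(p)$, uniformly in $\chi$. Let $a_p(\chi)$ be uniformly bounded. If $\liminf a_p(\chi^{(p)})\ge c$ whenever a subsequence and parameters $\chi^{(p)}$ make the measures regular, then $\liminf\mathbb E_\chi a_p\ge c$.*

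*Proof.* The Ghirlanda–Guerra identities state that, for $j\ge1$, $N\ge2$ and bounded functions $\psi$ of the overlaps of $N$ replicas,
$$N\,\mathbb E\langle\psi R_{1,N+1}^j\rangle=\mathbb E\langle\psi\rangle\,\mathbb E\langle R_{12}^j\rangle+\sum_{l=2}^N\mathbb E\langle\psi R_{1l}^j\rangle .$$
Since $\sqrt p=o(p^{2/3})$, Theorem 3.2 of Panchenko (2013) shows that the absolute error in each identity vanishes after averaging over $\chi$. That theorem is stated on the cube, but its proof uses only $R_{11}=1$.

Suppose the conclusion fails. We can then choose a subsequence and $\chi^{(p)}$ such that $a_p(\chi^{(p)})\le c-\eta$ for some $\eta>0$, the errors vanish for every monomial $\psi$, and the overlap arrays converge in law.

An overlap array satisfying the identities is nonnegative and ultrametric. Its law is determined by, and continuous in, the law of $R_{12}$, and cascades satisfy the identities (Panchenko, 2013, Chapter 2). The chosen sequence is therefore regular, a contradiction. $\square$

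**Lemma A.4.** *Consider a sequence of random measures and random functions $\Phi$ with $\mathbb E\langle e^{2\Phi}+\Phi^2\rangle$ bounded. If $(\Phi(u^l))_{l\ge1}$ converges in law, then $\mathbb E\log\langle e^\Phi\rangle$ has a limit determined by the limiting law. The same holds for*
$$\mathbb E\big[\langle\psi(u^1,u^2)e^{\Phi(u^1)+\Phi(u^2)}\rangle/\langle e^\Phi\rangle^2\big]$$
*if $\psi$ is uniformly bounded and its values converge jointly with those of $\Phi$.*

*Proof.* Replace each bracket by an empirical average over $N$ replicas. The error in $L^2$ is $O(N^{-1/2})$ for $\langle e^\Phi\rangle$, uniformly along the sequence. For the two-replica average, the error tends to zero in probability, also uniformly.

The bounds $\langle\Phi\rangle\le\log\langle e^\Phi\rangle\le\langle e^\Phi\rangle$ hold for empirical averages too. They show that the logarithms are uniformly integrable and that the reciprocals of the denominators are tight. Both quantities are thus uniformly approximated by their $N$-replica versions, which converge for fixed $N$. $\square$

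## B Proof of Theorem 4.2

By Theorem 4.3, it suffices to find the limit of $E_p=n^{-1}\mathbb EF(G,T_p/\sqrt p)$.

Let $N_p\subset T_p$ be a $(\sqrt p/\theta)$-net with at most $(3\theta)^{dp}$ points, and put
$$H_p^\theta(z)=\theta^{-1}\log\sum_{u\in N_p}e^{\theta u^\top z}.$$
We write $\eta_\theta$ for any bound of the form $C(\delta,d)\theta^{-1}\log\theta$. Lemma A.1(1)–(2) gives, for every profile,
$$\big|\mathcal P_D[H_p^\theta]-\mathcal P_D[H_p]\big|\le p\,\eta_\theta.\tag{8}$$

Let $g_i(u)=G_i^\top u/\sqrt p$, with independent standard Gaussian rows $G_i$, and let $M\sim\mathrm{Poisson}(\alpha p)$. For a set $\Lambda_p$ with $N_p\subset\Lambda_p\subset T_p$ and $|\Lambda_p|\le p(3\theta)^{dp}$, define
$$\mathcal Z_p=\sum_{u\in\Lambda_p}\exp\Big\{-\frac\theta2\sum_{i\le M}g_i(u)^2+Y_p(u)\Big\}.$$
One additional row raises the expected minimum by at most $1$, and $\mathbb E|M-n|=o(n)$. Passing from $T_p$ to $\Lambda_p$ changes the minimum by at most $2\|G\|_{\rm op}^2/\theta$. Comparing the sum with its largest term gives, uniformly in $\chi$,
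$$\Big|E_p+\frac{2\delta}{\theta p}\mathbb E\log\mathcal Z_p\Big|\le\eta_\theta+o(1).\tag{9}$$

### B.1 The lower bound

Fix a profile $D$ and $\theta>m_K$. Write $D=D_\mu$ and take $\Lambda_p=N_p$. Let $x_\omega\in\mathbb R^{dp}$ be the cascade field with the increments in (2). For $t\in[0,1]$ and $M_t\sim\mathrm{Poisson}(t\alpha p)$, set
$$\varphi(t)=\frac1{\theta p}\mathbb E\log\sum_{\omega,u}w_\omega\exp\Big\{-\frac\theta2\sum_{i\le M_t}g_i(u)^2+\theta\sqrt{1-t}\,x_\omega^\top u+Y_p(u)\Big\}.$$
Then $\varphi(1)=\mathbb E\log\mathcal Z_p/(\theta p)$. By Lemma A.2 and (8), $\varphi(0)\le\Psi(D)+\eta_\theta+o(1)$.

Differentiating the Poisson intensity and integrating by parts in the field gives
$$\varphi'(t)=\frac\alpha\theta\,\mathbb E\log\langle e^{-\theta g^2/2}\rangle-\frac\theta2\,\mathbb E\big\langle r(1)-R_{12}\,r(Q_{12})\big\rangle,\tag{10}$$
where $g$ is an independent row. This derivative is uniformly bounded. Lemma A.2, applied conditionally on the rows and $Y_p$, shows that $Q_{12}$ has law $\mu$.

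We check that Lemma A.3 applies to the marginal of $u$. Given the rows and $Y_p$, the log-partition function has bounded variance by Lemma A.2. Adding a row changes it by at most $\theta\langle g^2\rangle/2$. The Poisson and Gaussian Poincaré inequalities therefore bound the variance of its conditional mean by $O(p)$.

Now fix $t$ and consider a regular sequence with law $\nu$. By Lemmas A.4, A.2 and A.1(3),
$$\frac1\theta\mathbb E\log\langle e^{-\theta g^2/2}\rangle\to-\frac12\int_0^1\frac{dq}{D_\nu}.\tag{11}$$

Let $\xi(q)=\int_0^qr$ and $\xi^*(q)=qr(q)-\xi(q)$. Since $\xi$ is convex, $R\,r(Q)\le\xi(R)+\xi^*(Q)$, with equality at $R=Q=1$. Integration by parts gives
$$\theta\Big(\xi(1)-\int\xi\,d\nu\Big)=\alpha\int_0^1\frac{D_\nu-1}{D^2},\qquad\theta\Big(\xi^*(1)-\int\xi^*d\mu\Big)=\alpha\Big(1-\int_0^1\frac1D\Big).\tag{12}$$
Substituting (11) and (12) in (10), we obtain
$$\limsup\varphi'(t)\le-\frac\alpha2\Big[1+\int_0^1\Big(\frac1{D_\nu}+\frac{D_\nu}{D^2}-\frac1{D^2}-\frac1D\Big)\Big]\le-\frac\alpha2A(D).\tag{13}$$
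The last step is the inequality $1/D_\nu+D_\nu/D^2\ge2/D$, which removes the unknown law $\nu$.

Lemma A.3 and Fatou's lemma now give
$$\limsup\mathbb E_\chi\varphi(1)\le\Psi(D)-\frac\alpha2A(D)+\eta_\theta.$$
Using (9) and letting $\theta\to\infty$, we conclude that $\liminf E_p\ge V(D)$.

### B.2 Overlaps of the residuals

From now on, $\langle\cdot\rangle$ is the Gibbs measure of $\mathcal Z_p$. The variance bound above shows that Lemma A.3 applies to it. Define
$$S_{ll'}=\frac1p\sum_{i\le M}g_i(u^l)g_i(u^{l'}).$$

**Lemma B.1.** *Along a regular sequence with law $\mu$, both $\mathbb E\langle(S_{12}-r_\mu(R_{12}))^2\rangle$ and $\mathbb E\langle(S_{11}-r_\mu(1))^2\rangle$ tend to zero.*

*Proof.* Let $\langle\cdot\rangle_j$ be the Gibbs measure after adding independent rows $\tilde g_1,\dots,\tilde g_j$, and put $P_i=\tilde g_i(u^1)\tilde g_i(u^2)$. By (7), all moments of $P_i$ under $\mathbb E\langle\cdot\rangle_j$ are bounded. The Mecke formula for Poisson sums gives
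$$\mathbb E\langle S_{12}\,r_\mu(R_{12})\rangle=\alpha\,\mathbb E\langle P_1r_\mu(R_{12})\rangle_1,\qquad\mathbb E\langle S_{12}^2\rangle=\alpha^2\,\mathbb E\langle P_1P_2\rangle_2+O(1/p).$$

By truncation and Lemma A.4, the limits of the right-hand sides can be computed on cascades for simple $\mu_j\to\mu$. There, Lemmas A.2 and A.1(3) show that $P_1$ and $P_2$ are independent given the overlap $Q$, each with mean $\delta r_{\mu_j}(Q)$. Both limits therefore equal $\int r_\mu^2\,d\mu$. So does the limit of $\mathbb E\langle r_\mu(R_{12})^2\rangle$, and expanding the square proves the first claim.

For the second claim, repeat the argument with $P_i=\tilde g_i(u^1)^2$. On the cascade these are independent with mean $\delta r_{\mu_j}(1)$. $\square$

### B.3 The cavity computation

Fix $\ell$ such that $T_\ell$ is defined, and let $p$ run over multiples of $\ell$. Choose
$$\Lambda_\ell=N_\ell,\qquad\Lambda_{p+\ell}=N_{p+\ell}\cup(\Lambda_p\times N_\ell).$$
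These sets have the required size, and they lie in $T_p$ because the family is product-closed.

We bound $\mathcal Z_{p+\ell}$ from below by summing only over $(u,u')\in\Lambda_p\times N_\ell$. On this set, the covariances of $Y_{p+\ell}(u,u')$ and $Y_p(u)$ differ by $O(p^{-1/3})$. By Gaussian interpolation, replacing one with the other costs $o(1)$.

The larger system has $M+M'$ rows, with an independent $M'\sim\mathrm{Poisson}(\alpha\ell)$. Each has the form
$$g_i^+(u,u')=\frac{\sqrt p\,g_i(u)+G_i'^\top u'}{\sqrt{p+\ell}},$$
where $G_i'$ is standard Gaussian in $\mathbb R^{d\ell}$.

For the first $M$ rows, put $z(u)=-p^{-1/2}\sum_{i\le M}g_i(u)G_i'$. Expanding the squares gives
$$-\frac12\sum_{i\le M}(g_i^+)^2=-\frac12\sum_{i\le M}g_i^2+z(u)^\top u'+\frac\ell2(S_{11}-\alpha)+\mathrm{err},$$
with $\mathbb E\sup_{u,u'}|\mathrm{err}|=O(p^{-1/2})$. This uses $S_{11}\le\|G\|_{\rm op}^2/p$, the bound $\|z\|\le S_{11}^{1/2}\|G'\|_{\rm op}$, and $\mathbb E\|G'^\top G'/p-\alpha I\|_{\rm op}=O(p^{-1/2})$.

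For each of the last $M'$ rows, use
$$(g_i^+)^2\le(1+p^{-1/2})g_i^2+(1+p^{1/2})(G_i'^\top u')^2/p.$$
The second term is negligible uniformly in $u'$. By Jensen's inequality and (7), removing the factor $1+p^{-1/2}$ costs $O(p^{-1/2})$.

Writing $\tilde g_i$ for these last rows, we obtain, uniformly in $\chi$,
$$\mathbb E\log\mathcal Z_{p+\ell}-\mathbb E\log\mathcal Z_p\ge\mathbb E\log\langle e^\Phi\rangle-o(1),\tag{14}$$
where
$$\Phi(u)=\theta\Big[H_\ell^\theta(z(u))+\frac\ell2(S_{11}-\alpha)-\frac12\sum_{i\le M'}\tilde g_i(u)^2\Big].$$

Every fixed exponential moment of $\|G\|_{\rm op}^2/p$ is bounded for large $p$, so $\Phi$ satisfies the moment condition of Lemma A.4. Given the smaller system, the coordinates of $z$ are independent Gaussian processes with covariance $S_{12}$.

Along a regular sequence, Lemma B.1 shows that the array $(R_{ll'},S_{ll'})$, including its diagonal, has the same limit as $(Q_{ll'},r_{\mu_j}(Q_{ll'}))$ on cascades. We may therefore compute the limit of $\mathbb E\log\langle e^\Phi\rangle$ on cascades. For a cascade with profile $D$, Lemma A.2, additivity and Lemma A.1(3) give the value
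$$\theta\Big[\mathcal P_D[H_\ell^\theta]+\frac\ell2(r(1)-\alpha)-\frac{\alpha\ell}2\int_0^1\frac1D\Big]=-\frac{\theta\alpha\ell}2V_\ell(D),$$
where $V_\ell(D)=A(D)-2\delta\,\mathcal P_D[H_\ell^\theta]/\ell$.

Apply Lemma A.3, sum (14) over $p$, and use (9). The result is
$$\limsup E_p\le\sup_{\mu\text{ simple}}V_\ell(D_\mu)+\eta_\theta.\tag{15}$$
This bound extends to all admissible $p$. Indeed, write $p=p'+p''$ with $\ell\mid p'$ and $\ell\le p''<2\ell$, and append a fixed element of $T_{p''}$ to the minimizer in $T_{p'}$.

### B.4 Completion of the proof

It remains to let $\ell\to\infty$ inside the supremum in (15).

Given simple $\mu,\tilde\mu$, place their fields on one cascade containing both sets of parameters, using increments of variance zero where necessary. Gaussian interpolation between the fields, with $|R_{12}|\le1$ and Lemma A.2(2), gives
$$\frac1\ell\big|\mathcal P_{D_\mu}[H_\ell^\theta]-\mathcal P_{D_{\tilde\mu}}[H_\ell^\theta]\big|\le\frac\theta2\Big(|r_\mu(1)-r_{\tilde\mu}(1)|+\int_0^1\big|r_\mu(\mu^{-1}(s))-r_{\tilde\mu}(\tilde\mu^{-1}(s))\big|\,ds\Big),$$
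where $\mu^{-1}$ is the quantile function. Let $W_1$ denote the Wasserstein-1 distance. Since $\|D_\mu-D_{\tilde\mu}\|_\infty\le\theta W_1(\mu,\tilde\mu)$ and $r_\mu$ is $\alpha$-Lipschitz,
$$|V_\ell(D_\mu)-V_\ell(D_{\tilde\mu})|\le C\theta^2W_1(\mu,\tilde\mu),\quad\text{uniformly in }\ell.$$

The simple measures whose atoms and masses are multiples of $1/K$ form a finite set, within $W_1$-distance $C/K$ of every $\mu$. Their profiles have at most $K$ pieces. Restrict (15) to this set, let $\ell\to\infty$, and use (8). Together with Section B.1, this gives
$$\sup_DV(D)\le\liminf E_p\le\limsup E_p\le\sup_{D:\ \le K\text{ pieces}}V(D)+\frac{C\theta^2}K+\eta_\theta .$$
Choosing $\theta=2K^{1/3}$ proves the bound in $K$, and letting $K\to\infty$ proves the limit. $\square$

## C Proof of Main Results

### C.1 Reduction to a scalar recursion

Let $(c_j)$ be a periodic sequence, let $\mathsf c$ be uniformly distributed over one period, and let $p$ be a multiple of the period. The sets
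$$T_p(a)=\{u\in\mathbb R^p:\ \|u\|^2=ap,\ \#\{j:u_j\ne c_j\}\le\rho p\}$$
are closed under products. Define $H_p$ and $\Psi$ for them as in (3).

**Lemma C.1.** *Suppose some function $0\le w\le1$ satisfies $\mathbb Ew(\mathsf c)<\rho$ and $\mathbb E[\mathsf c^2(1-w(\mathsf c))]<a$. Then*
$$\Psi(D)=\inf_{\lambda>0,\ t\in\mathbb R}\Big\{\mathbb E\mathcal P_D[f_{\mathsf c,\lambda,t}]+\frac{\lambda a}2+\rho t\Big\}.$$

*Proof.* The hypothesis makes $T_p(a)$ nonempty for large $p$. For $u\in T_p(a)$, choose exactly $\lfloor\rho p\rfloor$ coordinates containing $\{j:u_j\ne c_j\}$. Maximizing $u_jz_j-\lambda u_j^2/2$ on these coordinates gives
$$u^\top z\le\sum_jf_{c_j,\lambda,t}(z_j)+\frac{\lambda ap}2+t\lfloor\rho p\rfloor .$$
This proves the upper bound.

For the lower bound, take $L>\max|c_j|$. Define $f^L_{c,\lambda,t}$ by replacing $x^2/(2\lambda)$ in (4) with $\max_{|s|\le L}(sx-\lambda s^2/2)$. Let $\phi_L(\lambda,t)$ be the resulting objective on $[0,\infty)^2$. By Jensen's inequality,
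$$\mathcal P_D[f^L_{c,\lambda,t}]\ge f^L_{c,\lambda,t}(0)\ge-(1-w(c))\lambda c^2/2-w(c)t.$$
Hence $\phi_L\ge\eta(\lambda+t)$ for some $\eta>0$ independent of $L$. The continuous function $\phi_L$ therefore has a minimizer $(\lambda,t)$.

Call a coordinate *selected* when the second branch of $f^L$ is the larger one. Let $s$ be the maximizer in that branch for a selected coordinate, and $s=c$ otherwise. The difference of the branches is convex in $x$ with a unique minimizer, so ties occur at only finitely many $x$. We may thus differentiate $\phi_L$. Averaging over $\mathsf c$ and the $f^L$-chain, the optimality conditions are
$$\mathbb Es^2\le a,\qquad\mathbb P(\text{selected})\le\rho,\qquad\frac\lambda2\mathbb Es^2+t\,\mathbb P(\text{selected})=\frac{\lambda a}2+\rho t.$$

Apply Lemma A.1(1) with $h(z)=\sum_jf^L_{c_j,\lambda,t}(z_j)$ and $\tilde h=H_p$. The endpoint $z$ of the $h$-chain has independent coordinates. By the law of large numbers, the vector $(s_j)$ has at most $\rho p+o_P(p)$ selected coordinates and squared norm at most $ap+o_P(p)$. Its selected part has squared norm of order $p$, because all sufficiently large $|x|$ are selected.

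Reset $o_P(p)$ selected coordinates to $c_j$, and multiply the remaining selected ones by $1-o_P(1)$. The resulting vector meets both constraints as inequalities. For a fixed nonempty set of free coordinates, a linear function attains its maximum over the ball on the sphere. Therefore $H_p(z)\ge\sum_js_jz_j-o_P(p)$.

The quantities involved are uniformly integrable after division by $p$. Lemma A.1(1) and the last optimality condition now give $\Psi(D)\ge\min\phi_L$.

Finally, $\phi_L$ increases with $L$ to the untruncated objective, which is infinite at $\lambda=0$. The sets $\{\phi_L\le\Psi(D)\}$ are nonempty, compact and nested. A point in their intersection gives the lower bound. $\square$

### C.2 Proof of Theorem 4.1

Deleting the $o(k)$ smallest of $k$ entries moves a unit vector by $o(1)$, and $\|X\|_{\rm op}=O_P(\sqrt n)$. We may thus take $k=\lfloor\rho p\rfloor$. Theorem 4.2 and Lemma C.1, with $c_j=0$ and $a=1$, give (5).

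For (6), take $D(q)=1+m(1-q)$ and $\lambda=\alpha$. Then
$$A(D)=1+\frac{\log(1+m)}m-\frac1{1+m},\qquad m\,\mathcal P_D[f_{0,\alpha,t}]\le\log\big(1+e^{-mt}\sqrt{1+m}\big).$$
Moreover,
$$\inf_t\big\{\log(1+e^{-mt}\sqrt{1+m})+\rho mt\big\}=\mathsf H(\rho)+\tfrac\rho2\log(1+m).$$
Substituting in (5) gives
$$\kappa^2\ge\frac{(1-\gamma)\log(1+m)-1-2\delta\mathsf H(\rho)}m.$$
Choose $m$ with $(1-\gamma)\log(1+m)=2+2\delta\mathsf H(\rho)$. Then $\kappa^2\ge1/m$, which implies (6). $\square$

### C.3 Proof of Corollary 4.4

Let $k=\min\{p,\lfloor\gamma n\rfloor\}$, and let $T$ consist of the vectors $\Sigma^{1/2}v/\|\Sigma^{1/2}v\|$ with $v$ nonzero and $k$-sparse. This is a union of at most $2^p$ unit spheres in $k$-dimensional subspaces. It therefore has an $\eta$-net of size at most $2^p(3/\eta)^k$.

For a unit vector $w$ and $s<1$, we have $\mathbb P(\|Gw\|\le s\sqrt n)\le(\sqrt e\,s)^n$. Also, $\|G\|_{\rm op}\le C_0\sqrt n$ with probability tending to one. Take $s=2C_0\eta$. Since $\gamma<1$, the union bound over the net tends to zero when $\eta$ is small enough.

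Hence $\mathbb EF(G,T)\ge C_0^2\eta^2n/2$ for large $n$. The result follows from Theorem 4.3 and $\kappa_-(X,k)^2\ge\lambda_{\min}(\Sigma)F(Z,T)$. $\square$

### C.4 Proof of Theorem 5.1

Replacing $\beta$ by $\beta'$ changes $\sqrt{\mathrm{RSS}_k}$ by at most $\|X\|_{\rm op}\|\beta-\beta'\|$. It therefore suffices to treat finitely supported $\pi$ with rational weights. Existence and continuity of $\mathcal E$ for general $\pi$ then follow by approximation.

A minimizer $\hat b$ satisfies $\|X\hat b\|\le2\|y\|$. By Theorem 4.1, $\|\hat b\|\le C$ with probability tending to one. As in Section C.2, we may thus take $k=\lfloor\rho p\rfloor$.

Permuting the columns and changing $\beta$ by $o(1)$ makes $\sqrt p\,\beta$ periodic, apart from a bounded number of zero entries. Adding columns with zero effect can only lower $\mathrm{RSS}_k$. By comparison with the two neighboring multiples of the period, we may assume exact periodicity.

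For $a>a_0$, let $e_n(a)$ be the minimum of $\|y-Xb\|^2/n$ over $k$-sparse $b$ with $\|b-\beta\|^2=a$. We have
$$y-Xb=[X,\ \epsilon/\sigma]\binom{\beta-b}{\sigma}.$$
Theorem 4.3 lets us replace this augmented matrix by a Gaussian one. Its last column can then be written as $G'\mathbf 1_p/\sqrt p$, with an independent Gaussian $G'\in\mathbb R^{n\times p}$.

Thus $e_n(a)/s^2$ is covered by Theorem 4.2 with $d=2$, for the sets
$$T_p(a/s^2)\times\{(\sigma/s)\mathbf 1_p\},\qquad c_j=\sqrt p\,\beta_j/s,$$
with their coordinates interleaved. Lemma C.1 evaluates the contribution of the first factor to $\Psi$. The second factor has a linear support function and contributes $\alpha\sigma^2(1-1/D(0))/(2s^2)$. Hence $e_n(a)\to e(a)$ in probability, which gives the upper bound on $\mathrm{RSS}_k/n$.

For the lower bound, note that $\|\hat b-\beta\|^2\in[a_0-o(1),C']$ with probability tending to one. A $k$-sparse vector at squared distance $a'\le a$ from $\beta$ can be moved to squared distance $a$, within the same $k$ coordinates, by a displacement of at most $\sqrt{a-a'}$. For a finite grid above $a_0$ with mesh $\eta$, it follows that
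$$\sqrt{\mathrm{RSS}_k/n}\ge\min_{a\in\text{grid}}\sqrt{e_n(a)}-C\sqrt\eta$$
with probability tending to one. Let $n\to\infty$ and then $\eta\to0$. $\square$

## D Universality Proof

We prove Theorem 4.3. None of the constants below depends on $T$. We use the standard singular value bounds for matrices with independent isotropic sub-Gaussian rows (Vershynin, 2018, Theorem 4.6.1): an $n\times j$ matrix has all its singular values within $C(\sqrt j+t)$ of $\sqrt n$ with probability at least $1-2e^{-t^2}$.

**Concentration.** Let $x_i$ be row $i$ of $X$. Let $F_{-i}$ be the minimum without this row, attained at a vector $v^{(i)}$ independent of $x_i$. Then
$$0\le F(X,T)-F_{-i}\le(x_i^\top v^{(i)})^2.$$
The martingale that reveals the rows one at a time therefore has conditionally sub-exponential increments with bounded norm. Bernstein's inequality gives
$$\mathbb P\big(|F(X,T)-\mathbb EF(X,T)|>tn\big)\le2e^{-cn\min(t,t^2)}.\tag{16}$$
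It remains to compare the means.

**Dissection.** Fix a small $\eta>0$. For $J\subset\{1,\dots,p\}$ of size $\lceil\eta p\rceil$, let
$$T^J=\{v\in T:\ |v_j|\le(\eta p)^{-1/2}\text{ for all }j\notin J\}.$$
These sets cover $T$, and there are at most $e^{Cn\eta\log(1/\eta)}$ of them. Applying (16) to the nonempty ones gives
$$\big|\mathbb EF(X,T)-\min_J\mathbb EF(X,T^J)\big|\le Cn\sqrt{\eta\log(1/\eta)}.$$
The same bound holds for $G$.

**Columns outside $J$.** Let $N$ be an $\eta$-net of $T^J$ with at most $(3/\eta)^p$ points, and set
$$f(X)=-\eta\log\sum_{v\in N}e^{-\|Xv\|^2/\eta}.$$
Then $\mathbb E|f(X)-F(X,T^J)|\le Cn\eta\log(1/\eta)$. For $j\notin J$, differentiation gives
$$|\partial_{ij}^3f|\le C\eta^{-2}(\eta p)^{-3/2}\big\langle1+|x_i^\top v|^3\big\rangle,$$
where the average is under the associated Gibbs measure on $N$.

By (7), this average is at most the one under the Gibbs measure without row $i$, which is independent of $x_i$. Taylor's theorem then shows that replacing $X_{ij}$ by a Gaussian changes $\mathbb Ef$ by at most $C_\eta p^{-3/2}$. Replacing all entries outside the columns in $J$ costs at most $C_\eta\sqrt n$.

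**Columns in $J$.** We are left with the matrix $[X_J,G_{J^c}]$. The polar decomposition and the singular value bounds give a matrix $O$ with orthonormal columns, depending only on $X_J$, such that
$$\mathbb E\|X_J-\sqrt n\,O\|_{\rm op}^2\le C\eta n.$$
Replacing $X_J$ by $\sqrt n\,O$ changes the expected minimum by at most $Cn\sqrt\eta$. By left rotation invariance of $G_{J^c}$, the law of $F([\sqrt n\,O,G_{J^c}],T^J)$ does not depend on $O$. The same argument applies with $G_J$ in place of $X_J$.

Combining these steps,
$$|\mathbb EF(X,T)-\mathbb EF(G,T)|\le Cn\sqrt{\eta\log(1/\eta)}+C_\eta\sqrt n,$$
uniformly in $T$. Letting $\eta\to0$ sufficiently slowly and using (16) completes the proof. $\square$
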